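# ROBUST MULTILEVEL SEARCH: MINIMAX PLANNING FOR CONTINUOUS STOCHASTIC MDPS UNDER MODEL AMBIGUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study simulator-based planning with continuous states and actions when the objective is the worst-case value over an ambiguity set. The existing guarantee, for Robust-Power-HOOT, concerns a discretized surrogate of this value, and its rate exponent is doubly exponentially small in the horizon $H$. We determine the minimax number of simulator calls for the exact robust value, up to logarithmic factors and uniformly in the radius $\rho$. The result covers $\chi^2$ balls and all optimal-transport balls whose cost is a nondecreasing, left-continuous function of distance. Let $d$ be the near-optimality exponent of the actions and $D$ the state dimension. At accuracy $\varepsilon$, $\chi^2$ ambiguity costs the same as nominal planning, namely $\varepsilon^{-\min\{2+Hd,\,2+d+D\}}$ calls. Total variation adds $(\rho/\varepsilon)^{2+d+D}$ calls. Wasserstein ambiguity multiplies the cost by $(1+\rho/\varepsilon)^{(H-1)D}$, until it reaches $\varepsilon^{-(2+d+D)}$. For the surrogate itself, we obtain error $\widetilde O(n^{-1/(2+d)})$ from $n$ calls at every fixed horizon.

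## 1 INTRODUCTION

An online planner chooses an action by querying a simulator. If the simulator may be wrong, it is natural to score actions by their worst-case value over nearby models. Three difficulties then interact. **Continuous actions** must be searched at every node. **Stochastic transitions** nest the estimation problems. **Model ambiguity** makes the answer depend on states that the nominal model may never visit.

Robust-Power-HOOT (Anonymous, 2026) addresses this combination. Its main theorem bounds the bias of the root estimate by $O(n^{-\zeta})$. The target is a surrogate, obtained by binning states and replacing robust penalties by upper bounds, and its distance from the robust value does not decrease with $n$. The exponent is also small. With packing exponent $d$ at each depth, conditions (G.2), (G.4) and (G.5) of that paper give $\zeta_H\le 1/2$ and $\zeta_h\le \zeta_{h+1}/(1+d+1/\zeta_{h+1})$. Hence

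$$\zeta\le (2d+6)^{-2^{H-1}}.$$

For $d=1$ and $H=3$, this is at most $1/4096$. We obtain exponent $1/3$ for the same target, and at least $1/5$ for the exact $\chi^2$-robust value.

**Our approach.** An adversary with a transport budget can make expensive moves only with little mass. Values at the destinations of these moves are therefore needed only coarsely. We decompose each robust backup by both the cost of the move and the accuracy of the child value. Child values are computed on request and cached at several resolutions.

**Scope of the guarantee.** We analyze a new planner and count simulator calls, which may be made at any state. The main target is the exact $H$-step robust value. Corollaries treat the earlier surrogate and the infinite-horizon value.

**Contributions.**

- **Algorithm.** We give multilevel backups for transport and $\chi^2$ ambiguity that leave no persistent projection or penalty error.
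- **Finite-sample theory.** One explicit function $\Psi(\varepsilon)$ bounds the cost of finding the root value and a near-optimal action (Theorem 1).
- **Optimality.** For each ambiguity set considered, every planner needs $\Psi(\varepsilon)$ calls to estimate the value, up to logarithms (Theorem 2).
- **Price of robustness.** Evaluating $\Psi$ shows that $\chi^2$ ambiguity is free, total variation (TV) has an additive price, and Wasserstein ambiguity has a price that compounds with depth (Corollary 1).

## 2 RELATED WORK

**Robust MDPs.** Dynamic programming under rectangular ambiguity is due to Iyengar (2005) and Nilim & El Ghaoui (2005). Shi et al. (2023) study the statistical price of TV and $\chi^2$ robustness in tabular models. Wang et al. (2024) treat continuous states with ambiguity on an exogenous input law. In our problem, the main cost comes from searching the states that the adversary can reach.

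**Robust tree search.** Robust-Power-UCT has finitely many actions and successors (Dam et al., 2025). Robust Sparse Sampling allows general states, with finitely many actions and TV ambiguity, at cost $\widetilde O(\varepsilon^{-2H})$ for fixed depth and radius (Shazman et al., 2025). It assumes a failure state of value zero, which removes the search for the worst state. The closest work is Anonymous (2026).

**Continuous-action and continuous-state planning.** POLY-HOOT (Mao et al., 2020) and its stochastic extension (Dam, 2025) build on HOO (Bubeck et al., 2011). Our action search is a standard elimination version of HOO. Multiresolution value tables go back to Chow & Tsitsiklis (1991). For nominal models with finitely many actions, Belomestny (2026a;b) combines tables with multilevel lookahead and shows that the smaller of dimension and horizon governs the exponent. Our nominal case reflects the same trade-off.

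**Backups under stochasticity.** Multilevel Monte Carlo (Giles, 2008) has been applied to Bellman equations (Beck et al., 2025), to multistage nested expectations (Şen et al., 2026), and to debiasing robust Q-learning (Liu et al., 2022). We add a second level index for transport cost, together with a thresholding step that lets the dual variable absorb the errors of rare moves. Our lower bound uses the hard AND–OR inputs of Saks & Wigderson (1986). It measures progress by Hellinger distance per query, as do Ben-David & Blais (2020).

## 3 PROBLEM AND ROBUST PLANNING TARGET

### 3.1 Robust continuous stochastic MDPs

The state space $S$ is a compact metric space of diameter at most one, $A$ is the action space, and $\gamma\in(0,1)$. Rewards lie in $[0,R_{\max}]$. We normalize $R_{\max}=1-\gamma$, so that values lie in $[0,1]$. A call at $(s,a)$ returns a fresh reward and successor with laws $P^R_{s,a}$ and $P_{s,a}$.

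**Definition 1 (Ambiguity sets and reach).** Let $c:[0,1]\to[0,\infty]$ be nondecreasing and left-continuous with $c(0)=0$, and write $c(x,y)=c(\operatorname{dist}(x,y))$. The associated *transport set* and its *reach* are

$$\mathcal U(P)=\{\operatorname{Law}(Y):X\sim P,\ \mathbb E\,c(X,Y)\le1\},\qquad r(t)=\max\{u\in[0,1]:c(u)\le t\},\quad t\ge1.$$

The *$\chi^2$ set* is $\mathcal U(P)=\{P'\ll P:\mathbb E_P(dP'/dP-1)^2\le\rho\}$, and its reach is $r\equiv0$.

Thus the adversary can move mass $1/t$ over distance $r(t)$. The TV ball has $c(u)=\mathbf 1\{u>0\}/\rho$, the $W_p$ ball has $c(u)=(u/\rho)^p$, and nominal planning has $c(u)=\infty$ for $u>0$. All radii satisfy $\rho\le1$.

### 3.2 Robust Bellman operators and exact robust value

Put $\sigma(P;Z)=\inf_{P'\in\mathcal U(P)}\mathbb E_{P'}Z$. Rewards have their own ambiguity set on $[0,R_{\max}]$, of either type, with worst-case mean $\sigma_R$. Given a known baseline $V_H:S\to[0,1]$, define

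$$Q_h(s,a)=\sigma_R(P^R_{s,a})+\gamma\,\sigma(P_{s,a};V_{h+1}),\qquad V_h(s)=\sup_aQ_h(s,a),\qquad 0\le h<H.$$

The target is $V_0(s_0)$. We write $V^\star,Q^\star$ for the fixed point of this recursion.

## 4 ROBUST MULTILEVEL SEARCH

### 4.1 Value tables

For each $\delta\in\{1,\frac12,\frac14,\dots\}$, fix a finite cover $\mathcal C_\delta$ of $S$ by closed cells $C$ with representatives $s_C\in C$. A *$\delta$-table* for $Z:S\to[0,1]$ assigns to each $C\in\mathcal C_\delta$ a number $\widehat Z_\delta(C)$ within $\delta$ of every value of $Z$ on $C$. We always take $\widehat Z_1=0$.

A backup has accuracy parameter $\tau=2^{-K}$, $K\ge1$, and failure probability $\beta$. Put $\tau_k=2^k\tau$. For $X\sim P$, let $\widehat{\mathbb E}_N[F]$ be the median of $\lceil8\log(5K^2/(\tau^3\beta))\rceil$ independent averages, each over $676K^3N$ samples of $F(X)$.

### 4.2 Multilevel robust backups

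**Transport sets.** Write $c(x,C)=c(\operatorname{dist}(x,C))$. For $\lambda>0$, define

$$\phi^{j,k}_\lambda(x)=\min\{\widehat Z_{\tau_k}(C)+\lambda c(x,C):C\in\mathcal C_{\tau_k},\ c(x,C)\le2^j\}.$$

Set $g^{0,k}=\phi_\lambda^{0,k}$. For $j\ge1$, set $g^{j,k}=\phi_\lambda^{j-1,k}-\phi_\lambda^{j,k}$, the estimated gain from doubling the permitted cost. With $G^{j,k}=[g^{j,k}-7\tau_k]_+$, return

$$\widehat\sigma=\max_{\lambda\in\{\tau,2\tau,\dots,1+\tau\}}\Big\{\widehat\mu_0-\sum_{j=1}^{K-1}\widehat\mu_j-\lambda\Big\},\qquad \widehat\mu_j=\sum_{k=j}^{K-1}\widehat{\mathbb E}_{4^k2^{-j}}\big[G^{j,k}-G^{j,k+1}\big].\tag{4.1}$$

**$\chi^2$ sets.** Replace $\rho$ by $\max\{\rho,\tau^2\}$. Let $G^k(x)=[\lambda-\widehat Z_{\tau_k}(C)-\tau_k]_+$, where $C$ is the first cell of $\mathcal C_{\tau_k}$ containing $x$. Return

$$\widehat\sigma=\max_{\lambda\in\tau\mathbb Z\cap[0,4\tau^{-2}]}\Big\{\lambda-\sqrt{(1+\rho)[\widehat m]_+}\Big\},\qquad \widehat m=[\lambda-1]_+^2+\sum_{k=0}^{K-1}\widehat{\mathbb E}_{4^k}\big[(G^k)^2-(G^{k+1})^2\big].\tag{4.2}$$

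In both backups, all values of $\lambda$ share the same samples. If $Z$ is known, its exact values replace the tables for $k<K$, with points in place of cells. This covers the baseline and the reward backup $\widehat\sigma_R$.

### 4.3 Search procedure

Fix nested partitions of $A$, starting from $\{A\}$. Each cell has a representative action and at most two children. Let $\nu\ge1$ and $\theta\in(0,1)$ be the smoothness parameters of Assumption 2 below.

The routine SEARCH$(u,b)$ starts with the root cell active. At depth $k$, it computes an estimate $\widehat f$ at each active representative. If $\nu\theta^k\le u$, it returns the largest of these estimates and its action. Otherwise it keeps the cells whose estimates are within $\nu\theta^k+2b$ of the largest, and activates their children.

> **Algorithm 1: Robust Multilevel Search**
>
> Round $\varepsilon$ down to a power of two and return SOLVE$(0,s_0,\varepsilon)$.
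>
> **SOLVE$(h,s,\eta)$.** Run SEARCH$(\eta/3,\eta/3)$ with $\widehat f(a)=\widehat\sigma_R+\gamma\widehat\sigma$. Both backups sample at $(s,a)$ and use $\tau=\eta/256$. The transition backup uses $V_H$ if $h=H-1$, and otherwise reads its tables from ENTRY$(h+1,\cdot,\cdot)$.
>
> **ENTRY$(h,\delta,C)$.** If $\delta=1$, return $0$. Otherwise return the value of SOLVE$(h,s_C,\delta/2)$, computing it at the first request and caching it.

## 5 THEORETICAL ANALYSIS

**Proof roadmap.** We first bound the error of one backup and the table entries it requests, and then analyze the action search. Counting requests across depths gives the upper bound. The lower bound realizes the most expensive pattern of requests as a game tree. Appendices A–D contain the proofs.

**Convention.** Constants $C$, and the constants and logarithmic powers hidden in $\widetilde O$ and $\widetilde\Theta$, may depend on $H$, $\gamma$ and the parameters of the assumptions. They never depend on $c$ or $\rho$.

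**Assumption 1 (State geometry).** Each $V_h$ is $L$-Lipschitz. Cells of $\mathcal C_\delta$ have diameter at most $\delta/(2L)$, and every closed ball of radius $u\ge0$ meets at most $C_S(1+u/\delta)^D$ of them.

**Assumption 2 (Action geometry).** For each $f=Q_h(s,\cdot)$, with supremum $f^\star$:

1. there are nested cells, one at each depth $k$, on which $f\ge f^\star-\nu\theta^k$;
2. at most $C_A\theta^{-kd}$ cells of depth $k$ contain an action with $f\ge f^\star-2\nu\theta^k$.

Both parts follow from the usual HOO conditions with packing exponent $d$ (Anonymous, 2026, Appendix D). The algorithm does not need to know $d$ or $C_A$.

**Definition 2 (Planning complexity).** Put $\kappa=2+d+D$. With $\delta_i=\varepsilon t_1\cdots t_i$ and $\delta_0=\varepsilon$, let

$$\Psi(\varepsilon)=\max_{0\le h<H}\ \sup_{t_1,\dots,t_h\ge1}\ \min\Big\{\delta_h^{-\kappa},\ \ \varepsilon^{-2-d}\prod_{i=1}^h\frac{(1+r(t_i)/\delta_i)^D}{t_i\,\delta_i^{\,d}}\Big\}.\tag{5.1}$$

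If the adversary moves mass $1/t_i$ at step $i$, then values at depth $h$ matter to accuracy $\delta_h$. The first term is the cost of tabulating all of them. The second is the cost of evaluating only those that are reached. Termwise comparison gives

$$x^{-C}\Psi(\varepsilon)\le\Psi(x\varepsilon)\le x^{-2}\Psi(\varepsilon)\quad(x\ge1),\qquad \varepsilon^{-2-d}\le\Psi(\varepsilon)\le\varepsilon^{-\kappa}\quad(\varepsilon\le1).\tag{5.2}$$

In particular, $\Psi(e_n)=n$ has a unique solution $e_n$ for each $n\ge1$.

**Lemma 1 (Exact robust backup).** *Let $Z:S\to[0,1]$ be lower semicontinuous, and fix valid tables for it. With probability at least $1-\beta$, the estimate (4.1) or (4.2) satisfies $|\widehat\sigma-\sigma(P;Z)|\le41\tau$. It uses $\widetilde O(\tau^{-2})$ samples. Its requests fall into classes $(j,k)$, $0\le j\le k<K$. Class $(j,k)$ reads the $\tau_k$-table only on cells meeting one of $\widetilde O(4^k2^{-j})$ balls of radius $r(2^j)$.*

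**Lemma 2 (Node-level search).** *Let $f$ satisfy Assumption 2. Suppose $|\widehat f-f|\le b\le Bu$ at all evaluated actions, where $u\le1$. Then SEARCH$(u,b)$ returns $f^\star$ within $b+u$ and a $(2b+u)$-optimal action, after $O_B(u^{-d}\log(2/u))$ evaluations.*

**Theorem 1 (Root convergence to the exact robust value).** *Under Assumptions 1 and 2, let $\varepsilon,\beta\in(0,1/2]$, and run each backup with failure probability $\beta\varepsilon^C$. With probability at least $1-\beta$, Algorithm 1 makes at most*

$$C\,\Psi(\varepsilon)\log^C\frac1{\varepsilon\beta}$$

*calls and returns $(\widehat V,\widehat a)$ with $|\widehat V-V_0(s_0)|\le\varepsilon$ and $Q_0(s_0,\widehat a)\ge V_0(s_0)-\varepsilon$.*

**Theorem 2 (Matching lower bound).** *Fix $H\ge1$, $\gamma$, $d\ge0$ and an integer $D\ge1$. There are constants $C,\varepsilon_0>0$ and $L,C_S,C_A,\nu,\theta$ with the following property. Take any transition ambiguity from Definition 1, any reward ambiguity that lowers no mean by more than $R_{\max}/8$, and any $\varepsilon\le\varepsilon_0$. Then every planner making at most*

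$$\frac{\Psi(\varepsilon)}{C\log^C(1/\varepsilon)}$$

*calls has $\mathbb P(|\widehat V-V_0(s_0)|>\varepsilon)>1/4$ on some stationary MDP on $([0,1]^D,\|\cdot\|_\infty)$ satisfying Assumptions 1 and 2.*

**Corollary 1 (Minimax rates).** *Under Assumptions 1 and 2, a budget of $n$ calls suffices for $\mathbb E|\widehat V_n-V_0(s_0)|=\widetilde O(e_n)$. In the setting of Theorem 2, the minimax mean absolute error is $\widetilde\Theta(e_n)$. For $H\ge2$, put $\kappa_0=\min\{2+Hd,\kappa\}$ and $D'=(H-1)D$. Up to constants:*

| Ambiguity | Calls $\Psi(\varepsilon)$ | Error $e_n$ |
|---|---|---|
| none, or $\chi^2$ | $\varepsilon^{-\kappa_0}$ | $n^{-1/\kappa_0}$ |
| TV | $\varepsilon^{-\kappa_0}+(\rho/\varepsilon)^\kappa$ | $n^{-1/\kappa_0}+\rho\,n^{-1/\kappa}$ |
| $W_p$, $p\ge1$ | $\min\{\varepsilon^{-\kappa},\ \varepsilon^{-2-Hd}(1+\rho/\varepsilon)^{D'}\}$ | $\min\{n^{-1/\kappa},\ n^{-1/(2+Hd)}+(\rho^{D'}/n)^{1/(2+Hd+D')}\}$ |

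**Corollary 2 (Projected lower-bound target).** *Consider the target of Anonymous (2026, Theorem 2), with fixed codebooks, fixed representatives and known deterministic penalty envelopes. If its action values satisfy Assumption 2, it can be estimated from $n$ calls with mean absolute error $\widetilde O(n^{-1/(2+d)})$. Here constants also depend on the codebook sizes.*

**Corollary 3 (Infinite-horizon robust value).** *If $V^\star,Q^\star$ satisfy Assumptions 1 and 2, then $V^\star(s_0)$ can be estimated from $n$ calls with mean absolute error $\widetilde O(n^{-1/\kappa})$. For $d>0$, in the setting of Theorem 2, this is optimal up to logarithms for every transition ambiguity set.*

## 6 DISCUSSION AND LIMITATIONS

The minimax cost depends on a transport set only through its reach. The closed-form TV and $W_1$ penalties of Anonymous (2026) have error $O(\rho)$, and Corollary 1 gives the price of doing better. Suppose $D>(H-1)d$. Under $W_1$, the cost departs from the nominal cost once $\varepsilon$ falls below $\rho$. Under TV, it does so only below $\rho^{\kappa/(\kappa-\kappa_0)}$.

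The bounds concern simulator calls rather than arithmetic, and their logarithmic gap grows with $H$. Our assumptions are placed on the exact values and include a finite state dimension. The hard instances have Lipschitz values but discontinuous dynamics, so regular dynamics may permit better rates. We prove no new rate for Robust-Power-HOOT itself and make no empirical claim.

# Supplementary Material

## A ROBUST BACKUPS

### A.1 Duality

For a transport set and $\lambda>0$, let $\phi_\lambda(x)=\min_y\{Z(y)+\lambda c(x,y)\}$ and $\Phi(\lambda)=\mathbb E_P\phi_\lambda$. The following duality is standard (Blanchet & Murthy, 2019). We prove the form that we need.

**Lemma 3.** *Let $Z:S\to[0,1]$ be lower semicontinuous and $\sigma=\sigma(P;Z)$. Then $\Phi(\lambda)\le\sigma+\lambda$ for all $\lambda>0$. For some $\lambda^\star\in[0,1]$, we have $\Phi(\lambda)\ge\sigma+\lambda^\star$ for all $\lambda>\lambda^\star$. In particular, $\sigma=\sup_{\lambda>0}\{\Phi(\lambda)-\lambda\}$.*

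*Proof.* For the first claim, integrate $\phi_\lambda(X)\le Z(Y)+\lambda c(X,Y)$ against a feasible coupling.

The function $v(b)=\inf\{\mathbb EZ(Y):X\sim P,\ \mathbb Ec(X,Y)\le b\}$ is convex, nonincreasing and $[0,1]$-valued on $[0,\infty)$. It has a subgradient $-\lambda^\star$ at $1$, with $0\le\lambda^\star\le v(0)-v(1)\le1$. A lower semicontinuous function on a product of compact metric spaces admits a Borel selection of minimizers in its second argument (Bertsekas & Shreve, 1978, Proposition 7.33). Let $Y$ be such a minimizer for $\phi_\lambda(X)$, and put $b=\mathbb Ec(X,Y)\le1/\lambda$. For $\lambda>\lambda^\star$,

$$\Phi(\lambda)\ge v(b)+\lambda^\star b\ge v(1)+\lambda^\star.\qquad\square$$

### A.2 Proof of Lemma 1

The sample and request counts follow from (4.1) and (4.2), because $c(x,C)\le2^j$ exactly when $C$ meets the ball of radius $r(2^j)$ about $x$.

Each backup forms at most $5K^2\tau^{-3}$ medians. Apply Chebyshev's inequality to each average and Hoeffding's inequality to the number of inaccurate averages. With probability at least $1-\beta$, all the medians satisfy

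$$|\widehat{\mathbb E}_N[F]-\mathbb EF|\le\frac{1}{13K^{3/2}}\sqrt{\frac{\mathbb EF^2}{N}}.\tag{A.1}$$

We work on this event.

**Transport: one cost level.** Fix $\lambda$. Let $\phi^j$ be the minimum defining $\phi_\lambda$, restricted to $c(x,y)\le2^j$. Put $g^0=\phi^0$ and $g^j=\phi^{j-1}-\phi^j$. Validity of the tables gives $|\phi_\lambda^{j,k}-\phi^j|\le\tau_k$. Hence $0\le g^j\le1$ and

$$[g^j-9\tau_k]_+\le G^{j,k}\le[g^j-5\tau_k]_+.\tag{A.2}$$

It follows that $G^{j,K}=0$ and that $F_k=G^{j,k}-G^{j,k+1}$ lies in $[0,13\tau_k]$.

Let $M=\min\{G^{j,j},\tau_j\}$. If $k>j$ and $F_k>0$, then $g^j>5\tau_k\ge10\tau_j$, so $M=\tau_j$. Also $F_j\le\min\{G^{j,j},13\tau_j\}\le13M$. Thus $F_k\le13\tau_kM/\tau_j$ for all $k\ge j$, and

$$\mathbb EF_k^2\le169\,\tau_k^2\,\mathbb EM/\tau_j=169\cdot4^k2^{-j}\,\tau\,\mathbb EM.$$

Summing (A.1) over $k$ gives

$$|\widehat\mu_j-\mathbb EG^{j,j}|\le\sqrt{\tau\,\mathbb EM/K}\le\mathbb EM+\tau/K.$$

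By (A.2), $G^{j,j}+M\le g^j$ and $G^{j,j}-M\ge[g^j-10\tau_j]_+$. Therefore

$$\mathbb E[g^j-10\tau_j]_+-\tau/K\le\widehat\mu_j\le\mathbb Eg^j+\tau/K.\tag{A.3}$$

**Transport: summing the levels.** The thresholds in (A.3) can be much larger than $\tau$, but they amount to a small shift of $\lambda$. At every $x$,

$$\phi^0-\sum_{j=1}^{K-1}[g^j-10\tau_j]_+\le\phi_{\lambda+40\tau}.\tag{A.4}$$

To prove this, fix $y$, write $c=c(x,y)$, and bound the left side in three cases.

- If $c\le1$, it is at most $\phi^0\le Z(y)+\lambda c$.
- If $2^{i-1}<c\le2^i$ with $1\le i<K$, it is at most $\phi^i+10\sum_{j=1}^i\tau_j\le Z(y)+\lambda c+40\tau c$.
- If $c>2^{K-1}$, it is at most $1\le40\tau c$.

Minimizing over $y$ proves (A.4). Since $\phi^{K-1}\ge\phi_\lambda$, (A.3) and (A.4) yield

$$\Phi(\lambda)-11\tau\le\widehat\mu_0-\sum_{j\ge1}\widehat\mu_j\le\Phi(\lambda+40\tau)+\tau.$$

By Lemma 3, every candidate in (4.1) is at most $\sigma+41\tau$. The grid point in $(\lambda^\star,\lambda^\star+\tau]$ gives a candidate of at least $\sigma-12\tau$.

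**$\chi^2$.** By Cauchy–Schwarz, $0\le\mathbb EZ-\sigma\le\sqrt\rho/2$. Raising $\rho$ to $\tau^2$ therefore changes $\sigma$ by at most $\tau/2$. In our normalization, Lemma 1 of Duchi & Namkoong (2021) states that

$$\sigma=\sup_{\lambda\in\mathbb R}\{\lambda-\sqrt{1+\rho}\,\|g\|\},\qquad g=[\lambda-Z]_+,\quad\|\cdot\|=\|\cdot\|_{L^2(P)}.$$

For $\tau^2\le\rho\le1$, the objective is $1$-Lipschitz, vanishes at zero, and is negative outside $[0,4\tau^{-2}]$. Restricting it to the grid loses at most $\tau$.

We have $0\le G^k\le g\le G^k+2\tau_k$. Hence $|(G^k)^2-(G^{k+1})^2|\le8\tau_kg$, and (A.1) gives $|\widehat m-\|G^0\|^2|\le\tau\|g\|$. Also $0\le\|g\|^2-\|G^0\|^2\le4\tau\|g\|$. Thus $|\widehat m-\|g\|^2|\le5\tau\|g\|$, which implies $|\sqrt{[\widehat m]_+}-\|g\||\le5\tau$. The total error is at most $(5\sqrt2+3/2)\tau$. $\square$

## B LOCAL SEARCH AND ROOT CONVERGENCE

*Proof of Lemma 2.* At depth $k$, the cell from Assumption 2(1) has estimate at least $f^\star-\nu\theta^k-b$, and no estimate exceeds $f^\star+b$. This cell is therefore never discarded. The two accuracy claims follow at the final depth.

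At earlier depths $u<\nu\theta^k$, so every kept representative has gap at most $2\nu\theta^k+4b\le(2+4B)\nu\theta^k$. Choose $k_0$ with $(2+4B)\theta^{k_0}\le2$. For $k\ge k_0$, the ancestor $k_0$ levels above a kept cell is counted in Assumption 2(2). Hence $O_B(u^{-d})$ cells are kept at each of $O(\log(2/u))$ depths. $\square$

*Proof of Theorem 1.* By (5.2), we may assume that $\varepsilon$ is a power of two.

**Accuracy.** Every call to SOLVE at depth $h$ has tolerance at least $512^{-h}\varepsilon$. There are thus only polynomially many possible combinations of depth, tolerance, state cell and action cell. Assign independent samples to each, and imagine computing all entries backward from depth $H-1$.

Conditional on the deeper samples, the child tables are fixed. If they are valid, Lemma 1 gives $|\widehat f-Q_h|\le82\eta/256\le\eta/3$, except with the assigned failure probabilities. By Lemma 2, SOLVE then returns an $\eta$-accurate value and an $\eta$-optimal action. Since $V_h$ varies by at most $\delta/2$ on a cell of $\mathcal C_\delta$, the tables at depth $h$ are valid. A union bound completes the induction. Computing entries only on request gives the same outputs.

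**Cost.** Label each executed call at depth $h$ by the classes $(j_1,k_1),\dots,(j_h,k_h)$ of the requests that triggered it and its ancestors. There are polylogarithmically many labels. Fix one, and put $t_i=2^{j_i}$. The tolerances along it are

$$\eta_0=\varepsilon,\qquad \eta_i=2^{k_i}\eta_{i-1}/512\ge512^{-i}\delta_i.$$

By Lemmas 1 and 2 and Assumption 1, the number of calls with this label is

$$\widetilde O\Big(\prod_{i=1}^h\eta_{i-1}^{-d}\,\frac{4^{k_i}}{t_i}\,\big(1+r(t_i)/\eta_i\big)^D\Big).$$

Because of caching, it is also $O(\eta_h^{-D})$. Each such call draws $\widetilde O(\eta_h^{-2-d})$ samples of its own. Since $\prod_i4^{k_i}=512^{2h}(\eta_h/\varepsilon)^2$, the total for the label is

$$\widetilde O\Big(\min\Big\{\eta_h^{-\kappa},\ \varepsilon^{-2-d}\prod_{i=1}^h\frac{(1+r(t_i)/\eta_i)^D}{t_i\,\eta_i^d}\Big\}\Big).$$

This is $\widetilde O(\Psi(\varepsilon))$ because $\eta_i\ge512^{-H}\delta_i$. $\square$

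## C LOWER BOUND

### C.1 Noisy AND–OR trees

Consider a tree of depth $k$ with $N$ leaf bits. On each level, all gates have the same type and the same number of children. Define input laws $\mu_0,\mu_1$, with root values $0,1$, recursively. A true AND or a false OR passes its value to all its children. A false AND or a true OR passes its value to one uniformly chosen child, and the opposite value to the others. Subtrees are then drawn independently. In particular, no AND gate has two false children.

**Lemma 4.** *Suppose that a query to a leaf with bit $\xi$ returns a fresh $\operatorname{Bernoulli}(q_\xi)$ sample, and that both KL divergences between these two laws are at most $\alpha$. For an algorithm making a bounded number $T$ of queries, let $\mathbb P_b$ be the transcript law under $\mu_b$. For each $b\in\{0,1\}$,*

$$\operatorname{Hel}^2:=\int\big(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1}\big)^2\le20^k\alpha\,\mathbb E_bT/N.$$

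*Proof.* Include the random seed in the transcript. Both sides are then averages over the seed, so it suffices at each depth to treat deterministic algorithms. For $k=0$, use $\operatorname{Hel}^2\le\mathrm{KL}$ and the chain rule.

For the induction step, let the root have $f$ children. Take $b=1$ for AND and $b=0$ for OR. Then $\mathbb P_{1-b}$ is the average of the laws $\mathbb P^{(i)}$ in which only child $i$ has value $1-b$. Let $T_i$ count queries below child $i$. Simulating the other children privately and applying the induction hypothesis gives

$$\operatorname{Hel}^2(\mathbb P_b,\mathbb P^{(i)})\le20^{k-1}\alpha f\,\mathbb E_bT_i/N.$$

By convexity, $\operatorname{Hel}^2\le20^{k-1}\alpha\,\mathbb E_bT/N$.

To obtain the bound for $1-b$, stop the algorithm at the first transcript prefix whose probabilities satisfy $p_b>4p_{1-b}$. The stopped algorithm has query count $T'$ with $\mathbb E_bT'\le4\mathbb E_{1-b}T$. A stopping prefix contributes at least $p_b/4$ to its squared Hellinger distance. The continuations of that prefix contribute at most $p_b+p_{1-b}\le5p_b/4$ to the original one. Stopping thus loses at most a factor of five. Apply the bound for $b$ to the stopped algorithm. $\square$

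Total variation is at most $\operatorname{Hel}$. Identifying the root bit with probability $3/4$ therefore requires at least $N/(4\cdot20^k\alpha)$ queries.

### C.2 Parameters and local components

We prove Theorem 2 for transport sets and return to $\chi^2$ at the end. Put

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad u_*=\frac1{25H},\qquad \pi(u)=\min\{1,1/c(u)\}.$$

The adversary can move mass $\pi(u)$ over any distance up to $u$. It cannot move more than this mass over distances of at least $u$. In this appendix, $\gtrsim$ hides constants and powers of $\ell$.

Choose $h$ and integers $t_1,\dots,t_h$ attaining (5.1) up to a constant. This is possible because rounding the $t_i$ upward loses only a constant. Define

$$w_0=3\varepsilon,\qquad w_i=4\ell t_iw_{i-1}/\gamma.$$

Then $w_i\ge\delta_i\gtrsim w_i$. By (5.2), $\delta_h^\kappa\le C\varepsilon^2$. For small enough $\varepsilon_0$ we thus have $4\ell w_h/\gamma\le\min\{u_*,R_{\max}/4\}$.

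**Sites.** A *site* of size $w$ is a point $z$ with *patch* $\{s:\|s-z\|_\infty<w\}$ and tent function $T_z(s)=[w-\|s-z\|_\infty]_+$. All value functions below are $1$-Lipschitz, so Assumption 1 holds with cubical cells.

**Actions.** If $d>0$, take $A=[0,1]$ with dyadic cells and $\theta=2^{-1/d}$. If $d=0$, take $A=\{0,1\}$, split at the first level, and $\theta=1/2$. Set $\nu=1/\theta$ and $C_A=2$. Assumption 2(2) then holds for every function.

Let $k(w)=1+\lfloor d\log_2(1/(4\ell w))\rfloor$, so that $\nu\theta^{k(w)}\ge4\ell w$. Assumption 2(1) holds for any function that has oscillation at most $4\ell w$ and is constant on cells of depth $k(w)$. At a site of size $w$, designate half of these cells as *blocks*. Their number is $\gtrsim w^{-d}$. Actions outside the blocks are *safe*.

**Rewards.** Rewards take values in $\{0,R_{\max}\}$. Let $R_{\max}g(q)$ be the robust mean at success probability $q$. The function $g$ is convex, because mixtures of feasible perturbations are feasible for the mixed nominal law. Moreover, $g(0)=0$ and $q-1/8\le g(q)\le q$. Every robust mean in $[R_{\max}/4,3R_{\max}/4]$ is therefore attained with $q\in[1/4,7/8]$. Where $g\ge1/4$, convexity gives slope at least $g(q)/q\ge1/4$. Two such means at distance $w$ thus correspond to laws with KL divergences $O(w^2)$.

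In each construction below, the hidden leaf bits shift robust mean rewards by a common amount $w$. A simulator call reveals at most one noisy observation of one bit. By Lemma 4, it suffices to build a tree of depth at most $2H$ such that $Nw^{-2}\gtrsim\Psi(\varepsilon)$ and the two root bits give values separated by at least $w_0$.

### C.3 The case of long moves

Suppose that $h\ge1$ and $\pi(u_*)w_h\ge w_0$. Put $w=w_h/\gamma$, and let $x$ be the center of the cube. Place sites of size $w$ at the points of $x+2w\mathbb Z^D$ within distance $u_*$ of $x$. Their blocks are the leaves. A site is the OR of its blocks, and the root is the AND of all sites.

Every transition goes to $x$, the baseline is zero, and $s_0$ is the origin. Outside the patches, the robust mean reward is $R_{\max}/2$. In the patch of $z$, it is $R_{\max}/2-T_z(s)$ for safe actions and $R_{\max}/2-w(1-\xi)$ for a block with bit $\xi$.

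Each $V_k$ with $k<H$ is then a constant minus the tents of the false sites, and both assumptions hold. A false site lets the adversary lower a continuation value by at least $\pi(u_*)w$. Since $H\ge2$, it lowers $V_0(s_0)$ by at least $\gamma\pi(u_*)w\ge w_0$. The same statements hold for $V^\star$. Finally,

$$Nw^{-2}\gtrsim w^{-\kappa}\gtrsim\delta_h^{-\kappa}\gtrsim\Psi(\varepsilon).$$

### C.4 The case of local moves

Now suppose that $h=0$ or $\pi(u_*)w_h<w_0$.

**Radii.** For $1\le i\le h$, put $\pi_i=\min\{1/t_i,\pi\}$. Then $\pi_i(r(t_i))=1/t_i$, whereas $\pi_i(u)<w_0/w_h\le1/(4t_i)$ for $u\ge u_*$. Starting from $r(t_i)<u_*$, the iteration $u\mapsto2u+w_i$ reaches $u_*$ within $\ell$ steps. One of these steps, $u_i\mapsto v_i=2u_i+w_i$, therefore satisfies

$$u_i\ge r(t_i),\qquad v_i\le3u_*,\qquad \pi_i(u_i)-\pi(v_i)\ge\frac1{2\ell t_i}.\tag{C.1}$$

Here we used that a positive drop forces $\pi_i(v_i)=\pi(v_i)$. Set $u_0=0$ and $v_0=w_0$.

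**The tree.** Choose $h+1$ cubes of side $u_*$, at distance at least $10u_*$ from each other and from the boundary of $[0,1]^D$. Layer $i$ has a $4v_i$-separated set $X_i$ of *atoms* in the $i$th cube. There is room for $M_i\ge\max\{1,(u_*/(4v_i))^D\}$ atoms. Layer zero has the single atom $s_0$.

An atom $x\in X_i$ carries sites of size $w_i$ at the points of $x+2w_i\mathbb Z^D$ within distance $u_i$ of $x$. There are at least $3^{-D}(1+u_i/w_i)^D\ge(v_i/(6w_i))^D$ of them. Their patches are disjoint and lie within distance $v_i$ of $x$.

Each block in layer $i-1$ is given $t_i$ atoms of its own in layer $i$. A site is the OR of its blocks, and a block is the AND of the sites carried by its atoms. Blocks in the last layer, whose index we call $m$, are the leaves.

If all layers fit, take $m=h$. Multiplying the branching numbers gives

$$Nw_h^{-2}\gtrsim\delta_h^{-2}\,\varepsilon^{-d}\prod_{i=1}^h t_i\,\delta_i^{-d}\big(1+r(t_i)/\delta_i\big)^D\gtrsim\Psi(\varepsilon).$$

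Otherwise, let $m$ be the first layer that does not fit. Reduce the branching numbers above its atoms, one unit at a time and uniformly across a level, until $|X_m|\le M_m$. Keep each number at least one. A reduction loses at most a factor of two, so $|X_m|\ge M_m/2$. Hence

$$Nw_m^{-2}\gtrsim v_m^{-D}(v_m/w_m)^Dw_m^{-d-2}=w_m^{-\kappa}\gtrsim\Psi(\varepsilon).$$

**The MDP.** The adversary might move mass toward sites in other branches. We make such moves useless by surrounding each group of sites with a known region of low value. Define

$$\psi_i(u)=\max\big\{\min(w_i,[u-v_i]_+),\ \min(w_h,[u-3u_*]_+)\big\},\qquad V^\circ(s)=\tfrac12-\min_{i\le m}\psi_i(\operatorname{dist}(s,X_i)).$$

This function equals $1/2$ on every patch. For a set $F$ of sites, let $V^F=V^\circ-\sum_{z\in F}T_z$. Every $V^F$ is $1$-Lipschitz and attains its minimum $1/2-w_h$ at the origin.

In a patch, a non-leaf block of layer $i-1$ sends mass $1/t_i$ to each of its atoms and any remaining mass to the origin. All other state–action pairs lead to the origin. Set

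$$Q^\circ(s,a)=\begin{cases}V^\circ(s)&\text{outside the patches},\\ 1/2-T_z(s)&\text{for a safe action in the patch of }z,\\ 1/2&\text{for a non-leaf block},\\ 1/2-w_m(1-\xi)&\text{for a leaf block with bit }\xi.\end{cases}$$

Take the robust mean reward to be $Q^\circ(s,a)-\gamma\sigma(P_{s,a};V^\circ)$. It lies within $w_h$ of $R_{\max}/2$ and is therefore attainable. The baseline is $V_H=V^\circ$.

**Lemma 5 (One AND gate).** *Let $P$ be the transition law of a non-leaf block in layer $i-1$, and let $\Delta=\sigma(P;V^\circ)-\sigma(P;V^F)$. If none of the block's children is in $F$, then $\Delta=0$. If exactly one is, then $w_{i-1}\le\gamma\Delta\le4\ell w_{i-1}$.*

*Proof.* Let $x\in X_i$, and let $y$ lie in a patch of a different atom. We claim that the segment from $x$ to $y$ contains a point $y'$ with $V^\circ(y')\le V^F(y)$.

If $y$ is in layer $i$, take $y'$ at distance $2v_i$ from $x$. It is at distance $2v_i$ from $X_i$ and at least $4u_*$ from the atoms of other layers, so $V^\circ(y')\le1/2-w_i$. If $y$ is in another layer, take $y'$ at distance $4u_*$ from $X_i$. Then $V^\circ(y')=1/2-w_h$. This proves the claim.

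Since $c$ is nondecreasing, $\phi_\lambda(x)$ is the same for $V^\circ$ and $V^F$ unless $x$ carries a site in $F$. In that case the two values differ by at most $w_i$. They agree at the origin. Lemma 3 now gives $\Delta=0$ in the first case and $\Delta\le w_i/t_i=4\ell w_{i-1}/\gamma$ in the second.

For the remaining inequality, let $q$ be the mass of $P$ at the origin. Moving mass $\pi_i(u_i)$ to the child in $F$ from its own atom is feasible, so

$$\sigma(P;V^F)\le\tfrac12-qw_h-w_i\pi_i(u_i).$$

On the other hand, $\psi_i(u)\le w_i\mathbf 1\{u\ge v_i\}+w_h\mathbf 1\{u\ge u_*\}$, so

$$\sigma(P;V^\circ)\ge\tfrac12-qw_h-w_i\pi(v_i)-w_h\pi(u_*).$$

By (C.1), $\Delta\ge2w_{i-1}/\gamma-w_0\ge w_{i-1}/\gamma$. $\square$

*Completion of the proof of Theorem 2.* Let $F_k$ be the set of false sites in layers $i>m-k$. We claim that $V_{H-k}=V^{F_k}$. This holds for $k=0$.

Apply one Bellman backup to $V^{F_k}$. Every action leading to the origin has value $Q^\circ$. By Lemma 5, a non-leaf block in layer $i$ has value $1/2$ if it has no child in $F_k$. Otherwise its value lies in $[1/2-4\ell w_i,\,1/2-w_i]$. The maximum over actions in the patch of $z$ is therefore $1/2-T_z$ if $z\in F_{k+1}$, and $1/2$ otherwise. This proves the claim. It also bounds the oscillation of the action values by $4\ell w_i$, which verifies Assumption 2.

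Since $m<H$, the value $V_0(s_0)$ is $1/2$ when the root is true and $1/2-w_0$ when it is false. Moreover $F_{H+1}=F_H$, so $V_0=V^\star$. Lemma 4 finishes the proof for transport sets.

For $\chi^2$, use the construction for nominal planning. There $r\equiv0$ and $\pi(u_*)=0$, and we may take every $t_i=1$. All transition laws are then point masses. The $\chi^2$ ball about a point mass contains no other law, so the values are unchanged. $\square$

## D PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Run Algorithm 1 with $\varepsilon=\frac12,\frac14,\dots$ and $\beta=n^{-2}$ until the budget is exhausted. Return the last completed estimate clipped to $[0,1]$, or zero if there is none. By Theorem 1 and (5.2), its error is $\widetilde O(e_n)$ except with probability $O(1/n)$. This event is negligible because $e_n\ge n^{-1/2}$. For the lower bound, apply Theorem 2 with $\varepsilon=e_n/\log^{C'}n$ for a large $C'$, and use (5.2).

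It remains to evaluate (5.1).

- **Reach zero.** Each factor of the product is at most $\varepsilon^{-d}$, with equality when all $t_i=1$. This gives $\varepsilon^{-\kappa_0}$.
- **TV.** Here $r(t)=\mathbf 1\{t\ge1/\rho\}$. Sequences with all $t_i<1/\rho$ contribute at most $\varepsilon^{-\kappa_0}$. The others contribute at most $\delta_h^{-\kappa}\le(\rho/\varepsilon)^\kappa$. Taking all $t_i=1$ gives at least the first bound, and $h=1$, $t_1=1/\rho$ gives the second.
- **$W_p$.** Here $r(t)\le\rho t$ and $\delta_i\ge\varepsilon t_i$. Each factor is at most $\varepsilon^{-d}(1+\rho/\varepsilon)^D$, with equality when all $t_i=1$.

Inverting these expressions gives $e_n$. $\square$

*Proof of Corollary 2.* The surrogate backup is $[\mathbb ER-\overline\Delta_R]_++\gamma[\mathbb EV-\overline\Delta_P]_+$, with known penalties. Estimate the finitely many leaf values within $\varepsilon$, by averaging rollouts if necessary. Then process the abstract nodes backward.

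Suppose all child errors are at most $e$. By Hoeffding's inequality and a union bound, $\widetilde O(\varepsilon^{-2})$ fresh samples per action give backup error at most $b=e+\varepsilon$ with high probability. By Lemma 2, SEARCH$(\varepsilon,b)$ has error at most $e+2\varepsilon$. Thus $b\le2H\varepsilon$ throughout, each node costs $\widetilde O(\varepsilon^{-2-d})$ calls, and the root error is at most $(2H+1)\varepsilon$. Convert to a fixed budget as above. $\square$

*Proof of Corollary 3.* We use multigrid value iteration. Suppose $\widehat V:S\to[0,1]$ is known and lower semicontinuous, with $\|\widehat V-V^\star\|_\infty\le e$. Initially $\widehat V=0$ and $e=1$. Choose a power of two $u$ between $(1-\gamma)e/12$ and $(1-\gamma)e/6$.

Lemma 1, applied to $\widehat V$ and to the reward, estimates $Q^\star$ within $b=\gamma e+u$ from $\widetilde O(u^{-2})$ samples. Run SEARCH$(u,b)$ at each representative of $\mathcal C_u$, and clip the results to $[0,1]$. On its cell, each result has error at most $b+u+u/2\le(1+\gamma)e/2$. Define the next $\widehat V(s)$ as the smallest result among the cells containing $s$. It is lower semicontinuous because the cells are closed.

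A round costs $\widetilde O(e^{-\kappa})$ calls, and $e$ decreases geometrically. A union bound and the fixed-budget conversion give the upper bound.

For $d>0$, choose $H$ with $(H-1)d\ge D$. Then $\Psi(\varepsilon)=\varepsilon^{-\kappa}$ for every reach. The instances of Appendix C have the same separation for $V^\star(s_0)$, and their $V^\star,Q^\star$ satisfy both assumptions. This gives the lower bound. $\square$
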